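\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Admissible Nonlinearities for Matrix-Scaled Consensus over Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which nonlinear functions can be inserted into the matrix-scaled consensus algorithm so that it converges globally for all edge weights and all definite, possibly nonsymmetric, scaling matrices. We call such functions admissible. The graph is any connected undirected graph with at least three vertices, the states have dimension $d\ge2$, and the function $\m{f}$ is continuous and odd with $\m{z}^\top\m{f}(\m{z})>0$ for $\m{z}\ne\m{0}$. First, a function applied on each edge is admissible if and only if it is a gradient; otherwise it can sustain a periodic solution. Here we also assume that $\m{f}$ is locally Lipschitz, that it is $C^1$ near the origin with a nonsingular Jacobian there, and that $\m{z}^\top\m{f}(\m{z})$ stays away from zero at infinity. Second, without these extra assumptions, a function applied at each node is admissible if and only if $\m{f}(\m{z})=\rho(\m{z})\m{Q}\m{z}$, with $\rho$ a positive scalar function and $\m{Q}$ symmetric positive definite. In particular, the componentwise finite-time algorithm can fail, for $d\ge3$ even with symmetric scaling matrices.
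\end{abstract}

\begin{IEEEkeywords}
multi-agent systems, matrix-scaled consensus, nonlinear coupling, converse theorems, finite-time consensus
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Vehicles, sensors and individuals in a group can reach an agreement by repeatedly moving toward their neighbors, and the consensus algorithm is the standard model of this process \cite{Olfati}. In practice the update is seldom linear. Actuators saturate, and designers add fractional powers to obtain convergence in finite time. The usual algorithm on an undirected graph tolerates a wide range of such changes.

In scaled consensus \cite{Roy}, the agents agree only after their states are multiplied by individual scalar gains. Matrix-scaled consensus (MSC) \cite{Trinh22} replaces these gains by positive or negative definite matrices. The matrices need not be symmetric, so they can describe rotated local frames; see \cite{AhnTrinh,Tran} for related models. The linear MSC algorithm converges for all definite scaling matrices on every connected undirected graph \cite{Trinh22}.

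Trinh, Vu, Le-Phan and Nguyen \cite{Trinh23} introduced two nonlinear MSC algorithms. The first applies a function $\m{f}$ to the scaled difference on each edge \cite[Thm.~IV.2]{Trinh23}. Its analysis assumes that $\m{f}$ is Lipschitz with $\m{z}^\top\m{f}(\m{z})>0$. However, the Lyapunov function is a line integral, which is path independent only when $\m{f}$ is a gradient. The second algorithm applies a componentwise fractional power to the sum of the differences at each node \cite[Rem.~IV.3]{Trinh23}. Its finite-time convergence is asserted for symmetric scaling matrices, and a different law is offered for nonsymmetric ones. This leads to the question studied here: \emph{which nonlinearities work for all scaling matrices, as the identity function does?}

Earlier work mainly provides sufficient conditions. Gradient couplings are the basis of passivity-based coordination \cite{Arcak}, and a recent absolute stability theory for negative imaginary systems is given in \cite{Shi}. Safonov and Kulkarni \cite{Safonov} identified the gradient property as the condition under which Zames--Falb multipliers extend to multivariable monotone maps. Their result concerns a stability test, and does not produce a nonconvergent solution for a given map. Converse passivity theorems \cite{Colgate,Khong} do produce instability, but they draw the destabilizing partner from a general class of passive systems. In our problem the graph is fixed, the agents are single integrators with constant gains, and every interaction passes through the same function $\m{f}$.

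We answer the question for both placements of the nonlinearity. The results hold on each connected graph with $n\ge3$ vertices, in each dimension $d\ge2$, for continuous odd functions with $\m{z}^\top\m{f}(\m{z})>0$. A function is called admissible if it yields MSC for all weights and scaling matrices. First, under the regularity and growth conditions of Assumption~\ref{as:edge}, the functions admissible on the edges are exactly the gradients (Theorem~\ref{thm:edge}). Any curl, however small and however far from the origin, can sustain a periodic solution. Second, the functions admissible at the nodes are exactly those of the form $\rho(\m{z})\m{Q}\m{z}$ with $\rho>0$ and $\m{Q}$ symmetric positive definite (Theorem~\ref{thm:node}). This needs no differentiability, so it covers finite-time algorithms. Both characterizations are false for two agents.

It follows that the analysis in \cite[Thm.~IV.2]{Trinh23} needs the gradient hypothesis, and that the assertion for symmetric scaling matrices in \cite[Rem.~IV.3]{Trinh23} is false for $d\ge3$. It also follows that componentwise saturation is admissible only on the edges, while direction-preserving saturation to a box is admissible only at the nodes.

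The sufficiency parts are standard Lyapunov arguments. The contribution lies in the necessity parts, which to our knowledge are new. Their tools are classical: singular perturbation \cite{Khalil}, the Poincar\'e--Pontryagin--Melnikov energy balance \cite{GH}, and projective geometry, as used in characterizations of inner product spaces \cite{Amir}. Extracting work from a nonconservative force along a cycle is a familiar idea in physics \cite{Scheibner}, and drift caused by mismatched agents is known in formation control \cite{Mou}.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:planar} reduces the search for periodic solutions to a planar system. Sections~\ref{sec:edge} and~\ref{sec:node} treat nonlinearities on the edges and at the nodes, respectively. Examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:concl} gives conclusions.

\section{Preliminaries}
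\label{sec:prelim}

\subsection{Notations}
Vectors and matrices are written in bold, and $\|\cdot\|$ is the Euclidean norm. A real square matrix $\m{A}$, symmetric or not, is positive definite if $\m{z}^\top\m{A}\m{z}>0$ for all $\m{z}\ne\m{0}$. It is definite if $\m{A}$ or $-\m{A}$ is positive definite. In these two cases we set $\sign(\m{A})=1$ and $\sign(\m{A})=-1$, and we write $|\m{A}|=\sign(\m{A})\m{A}$. The counterclockwise planar rotation by $\theta$ is $\m{R}(\theta)$, and $\m{J}=\m{R}(\pi/2)$. The Jacobian of $\m{f}$ is $\m{f}'$. For $\alpha\in(0,1)$, the vector $\sig^\alpha(\m{z})$ has entries $\mathrm{sgn}(z_k)|z_k|^\alpha$.

\subsection{Graph theory}
Unless stated otherwise, $\mc{G}=(\mc{V},\mc{E})$ is a fixed connected undirected graph with $n\ge3$ vertices and neighbor sets $\mc{N}_i$. Some vertex has two neighbors, so we label the vertices such that $2,3\in\mc{N}_1$. The edges carry weights $w_{ij}=w_{ji}>0$. The weighted Laplacian $\m{L}=[l_{ij}]$ has $l_{ii}=\sum_{j\in\mc{N}_i}w_{ij}$, and its smallest positive eigenvalue is $\lambda_2$. Its image consists of the vectors whose entries sum to zero.

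\subsection{The multi-agent system and the objective}
Agent $i$ has a state $\m{x}_i\in\mb{R}^d$, $d\ge2$, and a definite scaling matrix $\m{S}_i$. The MSC space is
\[
\mc{C}_S=\{\m{x}\in\mb{R}^{dn}\,|\ \m{S}_1\m{x}_1=\dots=\m{S}_n\m{x}_n\}.
\]
We study the algorithms
\begin{align}
\dot{\m{x}}_i&=-\sign(\m{S}_i)\sum_{j\in\mc{N}_i}w_{ij}\,\m{f}(\m{S}_i\m{x}_i-\m{S}_j\m{x}_j),\label{eq:edge}\\
\dot{\m{x}}_i&=-\sign(\m{S}_i)\,\m{f}\Big(\sum_{j\in\mc{N}_i}w_{ij}(\m{S}_i\m{x}_i-\m{S}_j\m{x}_j)\Big).\label{eq:node}
\end{align}
Both appear in \cite{Trinh23}, the second with $\m{f}=\sig^\alpha$. The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
The function $\m{f}:\mb{R}^d\to\mb{R}^d$ is continuous and odd, and $\m{z}^\top\m{f}(\m{z})>0$ for all $\m{z}\ne\m{0}$.
\end{assumption}

We call $\m{f}$ \emph{edge-admissible} on $\mc{G}$ if, for all positive weights and all definite scaling matrices, every maximal solution of \eqref{eq:edge} exists for all $t\ge0$ and approaches $\mc{C}_S$. The term \emph{node-admissible} is defined in the same way with \eqref{eq:node}.

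Let $\m{y}_i=\m{S}_i\m{x}_i$, $\m{D}_i=|\m{S}_i|$ and $\m{r}_i=\sum_{j\in\mc{N}_i}w_{ij}(\m{y}_i-\m{y}_j)$. Both algorithms become
\begin{equation}\label{eq:net}
\dot{\m{y}}_i=-\m{D}_i\m{F}_i(\m{y}),\qquad i=1,\ldots,n,
\end{equation}
with $\m{F}_i=\sum_{j\in\mc{N}_i}w_{ij}\m{f}(\m{y}_i-\m{y}_j)$ for \eqref{eq:edge} and $\m{F}_i=\m{f}(\m{r}_i)$ for \eqref{eq:node}. The $\m{D}_i$ range over all positive definite matrices. Each $\m{F}_i$ is odd in $\m{y}$ and jointly continuous in $\m{y}$ and the weights. All points of $\mc{C}_S$ are equilibria, so a nonconstant periodic solution cannot approach $\mc{C}_S$.

\section{Planar reduction of a matrix-scaled network}
\label{sec:planar}

\subsection{Held and sliding agents}
Extreme scaling matrices act like mechanical constraints. An agent with $\m{D}_i\approx\m{0}$ is held in place. An agent with $\m{D}_i\approx\kappa\m{e}\m{e}^\top$ and $\kappa$ large slides along the direction $\m{e}$ until $\m{e}^\top\m{F}_i=0$. We let agent~1 move in a plane, let agent~2 be held or slide, and hold all the others.

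To make this precise, fix nonnegative weights $w_{ij}^0$ on the edges and a matrix $\m{U}=[\m{e}_1,\m{e}_2]\in\mb{R}^{d\times2}$ with orthonormal columns. For $\bm{\xi}=[a,b]^\top\in\mb{R}^2$ and $s\in\mb{R}$, let $\bm{\iota}(\bm{\xi},s)$ be the configuration
\[
\m{y}_1=\m{U}\bm{\xi},\qquad \m{y}_2=s\m{e}_1,\qquad \m{y}_3=\dots=\m{y}_n=\m{0}.
\]
Let $\mc{O}=-\mc{O}\subseteq\mb{R}^2$ be open, and let $s^*:\mc{O}\to\mb{R}$ be odd and $C^1$. We say that agent~2 is \emph{held} if $s^*\equiv0$. We say that it \emph{slides} if, for some $\bar v>0$,
\begin{equation}\label{eq:slide}
v\,\m{e}_1^\top\m{F}_2\big(\bm{\iota}(\bm{\xi},s^*(\bm{\xi})+v)\big)>0
\qquad\text{for all }\bm{\xi}\in\mc{O},\ 0<|v|\le\bar v .
\end{equation}
In either case, a matrix $\m{B}\in\mb{R}^{2\times2}$ defines the planar system
\begin{equation}\label{eq:planar}
\dot{\bm{\xi}}=-\m{B}\m{U}^\top\m{F}_1\big(\bm{\iota}(\bm{\xi},s^*(\bm{\xi}))\big),\qquad\bm{\xi}\in\mc{O}.
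\end{equation}
A \emph{half-turn} from $A>0$ to $A'>0$ in time $T>0$ is a solution of \eqref{eq:planar} with $\bm{\xi}(0)=[-A,0]^\top$, $\bm{\xi}(T)=[A',0]^\top$ and $\dot b(T)\ne0$. The following lemma is proved in Appendix~\ref{app:closing}.

\begin{lemma}\label{lem:closing}
Suppose that agent~2 is held or slides. Let $\m{B}_\lambda,A_\lambda,A'_\lambda,T_\lambda$ be continuous in $\lambda\in[0,1]$, with $\m{B}_\lambda+\m{B}_\lambda^\top$ positive semidefinite. Suppose that, for each $\m{B}=\m{B}_\lambda$, the system \eqref{eq:planar} has unique solutions and has a half-turn from $A_\lambda$ to $A'_\lambda$ in time $T_\lambda$. If
\[
A_0'>A_0\qquad\text{and}\qquad A_1'<A_1,
\]
then \eqref{eq:net} has a nonconstant periodic solution for some positive weights and some positive definite $\m{D}_1,\ldots,\m{D}_n$. Moreover,
\begin{enumerate}
\item[(i)] if all $w^0_{ij}$ are positive, the weights can be taken equal to $w^0_{ij}$;
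\item[(ii)] if $\m{B}_\lambda$ does not depend on $\lambda$, such a solution exists for a nonempty open set of weights and matrices.
\end{enumerate}
\end{lemma}

\subsection{A nonsymmetric linear part}

\begin{lemma}\label{lem:focus}
Let $\m{K}\in\mb{R}^{2\times2}$ be nonsymmetric, with $\m{K}+\m{K}^\top$ positive semidefinite. Then there is a family $\m{B}_\lambda$ for which $\dot{\bm{\xi}}=-\m{B}_\lambda\m{K}\bm{\xi}$ has half-turns as required in Lemma~\ref{lem:closing}, with $A_\lambda\equiv1$.
\end{lemma}

\begin{IEEEproof}
Write $\m{K}=\m{K}_s+k\m{J}$ with $\m{K}_s$ symmetric and $k\ne0$. Then $\det\m{K}=\det\m{K}_s+k^2>0$. The function $\tr(\m{R}(\theta)\m{K})=\cos\theta\tr\m{K}-2k\sin\theta$ changes sign at some $\theta_0\in(-\frac\pi2,\frac\pi2)$. For $\theta$ near $\theta_0$, the matrix $\m{R}(\theta)$ is positive definite, and $-\m{R}(\theta)\m{K}$ has eigenvalues $\mu\pm\imath\omega$ with $\omega>0$, where $\mu$ changes sign at $\theta_0$. The flow at time $\pi/\omega$ is $-e^{\mu\pi/\omega}\m{I}_2$. The crossing of the $a$-axis is transversal because there is no real eigenvector. It suffices to let $\m{B}_\lambda=\m{R}(\theta)$ pass through $\theta_0$ in the appropriate direction.
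\end{IEEEproof}

\section{Matrix-scaled consensus with a nonlinearity on the edges}
\label{sec:edge}

\begin{assumption}\label{as:edge}
(a) $\liminf_{\|\m{z}\|\to\infty}\m{z}^\top\m{f}(\m{z})>0$. (b) The function $\m{f}$ is locally Lipschitz, it is $C^1$ near the origin, and $\m{f}'(\m{0})$ is nonsingular.
\end{assumption}

Part (a) is used only for sufficiency, and part (b) only for necessity. No monotonicity is assumed.

\subsection{Gradient interaction functions}
For gradients, the argument of \cite{Trinh23} is valid. We include it for completeness.

\begin{lemma}\label{lem:gradient}
If $\m{f}=\nabla\Psi$ satisfies Assumptions~\ref{as:basic} and~\ref{as:edge}(a), then $\m{f}$ is edge-admissible.
\end{lemma}

\begin{IEEEproof}
Normalize $\Psi(\m{0})=0$. Integration along rays shows that $\Psi$ is even, positive away from the origin, and radially unbounded. Let $V=\sum w_{ij}\Psi(\m{y}_i-\m{y}_j)$, with each edge counted once. Then $\nabla_{\m{y}_i}V=\m{F}_i$, so $\dot V=-\sum_i\m{F}_i^\top\m{D}_i\m{F}_i$. Since
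\[
\sum_i\m{y}_i^\top\m{F}_i=\sum w_{ij}(\m{y}_i-\m{y}_j)^\top\m{f}(\m{y}_i-\m{y}_j),
\]
we have $\dot V<0$ unless all $\m{y}_i$ coincide. Thus $V$ is a proper strict Lyapunov function of the differences $\m{y}_i-\m{y}_1$. These differences, and hence $\dot{\m{y}}$, stay bounded. Solutions therefore exist for all $t\ge0$, and the differences tend to zero.
\end{IEEEproof}

\subsection{Interaction functions with nonzero curl}
For $\m{U}=[\m{e}_1,\m{e}_2]$ as above, let $\m{h}(\bm{\xi})=[h_1,h_2]^\top=\m{U}^\top\m{f}(\m{U}\bm{\xi})$, and define
\begin{gather*}
\varphi(a)=h_1(a,0),\qquad \Pi(a)=\int_0^a\varphi(u)\,du,\qquad p_A(a)=\sqrt{2(\Pi(A)-\Pi(a))},\\
c(a)=\partial_1h_2(a,0)-\partial_2h_1(a,0).
\end{gather*}
The function $\varphi$ is odd and positive on $(0,\infty)$. Hence $\Pi$ is even and strictly increasing on $[0,\infty)$, and $p_A$ is defined on $[-A,A]$. The function $c$, which is the curl of $\m{h}$ on the $a$-axis, is even wherever it is defined.

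\begin{lemma}\label{lem:curl}
Suppose that $\m{f}$ is locally Lipschitz and is not a gradient. Then there are $\m{U}$ and $A_0>0$ such that $\m{h}$ is differentiable at $(a,0)$ for almost every $a$, and
\[
\int_{-A_0}^{A_0}c(a)\,p_{A_0}(a)\,da>0 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Psi(\m{z})=\int_0^1\m{z}^\top\m{f}(t\m{z})\,dt$. If $\partial_1h_2-\partial_2h_1$ vanishes almost everywhere in the plane, then $\m{h}$ is a gradient, with potential $\Psi(\m{U}\bm{\xi})$. Suppose that this holds for every $\m{U}$. Any two vectors $\m{z},\m{u}$ lie in a common plane, so the derivative of $\Psi$ at $\m{z}$ in the direction $\m{u}$ is $\m{u}^\top\m{f}(\m{z})$. Then $\m{f}=\nabla\Psi$, a contradiction.

Thus, in some plane, the curl is nonzero on a set of positive area. By Rademacher's theorem and integration in polar coordinates, there is a line through the origin such that $\m{h}$ is differentiable at almost all of its points, and the curl is nonzero on a subset of positive length. Rotate $\m{e}_1,\m{e}_2$ so that this line is the $a$-axis.

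Suppose that $\int_0^Ac(a)\sqrt{\Pi(A)-\Pi(a)}\,da=0$ for all $A>0$. As in Abel's inversion, multiply by $\varphi(A)(\Pi(X)-\Pi(A))^{-1/2}$ and integrate over $A\in(0,X)$. Fubini's theorem gives
\[
\frac\pi2\int_0^Xc(a)\big(\Pi(X)-\Pi(a)\big)\,da=0\qquad\text{for all }X>0 .
\]
Differentiation yields $\varphi(X)\int_0^Xc(a)\,da=0$. Hence $c=0$ almost everywhere, a contradiction. So the integral in the statement is nonzero for some $A_0$. Replacing $\m{e}_2$ by $-\m{e}_2$ changes its sign.
\end{IEEEproof}

We will attach agent~1 to a sliding agent by a heavy edge. This edge works close to the origin and acts as a lossless spring in the direction $\m{e}_2$. Agent~1 then runs around a thin oval along the line found in Lemma~\ref{lem:curl}, and draws energy from the curl through its edge to agent~3.

\begin{theorem}\label{thm:edge}
Let $\mc{G}$ be connected with $n\ge3$, let $d\ge2$, and let $\m{f}$ satisfy Assumptions~\ref{as:basic} and~\ref{as:edge}. Then $\m{f}$ is edge-admissible on $\mc{G}$ if and only if it is a gradient. If it is not a gradient, then
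\begin{enumerate}
\item[(i)] the algorithm \eqref{eq:edge} has a nonconstant periodic solution for some positive weights and definite scaling matrices;
\item[(ii)] if $\m{f}'(\m{0})$ is symmetric, this happens for a nonempty open set of weights and scaling matrices, although $\mc{C}_S$ is always locally exponentially stable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Sufficiency is Lemma~\ref{lem:gradient}. Suppose that $\m{f}$ is not a gradient. By Assumption~\ref{as:basic}, the symmetric part of $\m{f}'(\m{0})$ is positive semidefinite.

First, let $\m{f}'(\m{0})$ be nonsymmetric. Choose $\m{U}$ such that $\m{h}'(\m{0})$ is nonsymmetric, take any positive weights, and hold agent~2. The planar system is $\dot{\bm{\xi}}=-l_{11}\m{B}\m{h}(\bm{\xi})$. In the variable $\bm{\xi}/A$, its vector field converges locally uniformly, as $A\to0$, to that of Lemma~\ref{lem:focus} with $\m{K}=l_{11}\m{h}'(\m{0})$. Transversal crossings and strict inequalities persist. Hence Lemma~\ref{lem:closing} applies with a small constant $A_\lambda$.

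From now on, let $\m{f}'(\m{0})$ be symmetric. Being nonsingular, it is positive definite. Lemma~\ref{lem:gradient}, applied to $\m{z}\mapsto\m{f}'(\m{0})\m{z}$, shows that the linearized dynamics of the differences are asymptotically stable. This proves the local statement in (ii). Take $\m{U}$ and $A_0$ from Lemma~\ref{lem:curl}.

\emph{Step 1: the sliding agent.} The matrix $\m{h}'(\m{0})$ is symmetric positive definite. By the implicit function theorem, there is an odd $C^1$ function $\sigma$ on an interval $|b|<b_0$ with $h_1(\sigma(b),b)=0$. Put
\[
\psi(b)=h_2(\sigma(b),b),\qquad k=\psi'(0)=\frac{\det\m{h}'(\m{0})}{\partial_1h_1(\m{0})}>0 .
\]
Let $w^0_{13}=1$ and $w^0_{12}=w>0$, and let all other $w^0_{ij}$ vanish. Take $\mc{O}=\{|b|<b_0\}$ and $s^*(\bm{\xi})=a-\sigma(b)$. The left-hand side of \eqref{eq:slide} equals $-wv\,h_1(\sigma(b)-v,b)$. It is positive if $b_0$ and $\bar v$ are small, because $\partial_1h_1>0$ near the origin. Thus agent~2 slides, and in \eqref{eq:planar} we have $\m{U}^\top\m{F}_1=[h_1,\ h_2+w\psi(b)]^\top$.

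For $\gamma,\delta>0$, choose
\[
w=\frac1{k\delta^2},\qquad \m{B}=\delta\begin{bmatrix}\gamma&-1\\1&0\end{bmatrix},
\]
and substitute $b=\delta p$. The planar system becomes
\begin{equation}\label{eq:thin}
\dot a=\frac{\psi(\delta p)}{k\delta}+\delta\,(h_2-\gamma h_1)(a,\delta p),\qquad
\dot p=-h_1(a,\delta p).
\end{equation}

\emph{Step 2: half-turns.} Fix $\gamma$. The vector field in \eqref{eq:thin} is locally Lipschitz. As $\delta\to0$, it converges locally uniformly to that of $\dot a=p$, $\dot p=-\varphi(a)$. The solution of the limit system from $(-A,0)$ follows the arc $p=p_A(a)$. It reaches $(A,0)$ at a finite time $T^0$, with $\dot p=-\varphi(A)<0$.

Hence, for $A$ in a compact subinterval of $(0,\infty)$ and all small $\delta$, the system \eqref{eq:thin} has a half-turn from $A$ to some $A'$ in a time $T$. Both $A'$ and $T$ are continuous in $A$. As $\delta\to0$, we have $T\to T^0$, and $a,p,\dot a,\dot p$ converge uniformly.

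\emph{Step 3: energy balance.} Let $E=\Pi(a)+\frac1{k\delta^2}\int_0^{\delta p}\psi(u)\,du$. Eliminating $\psi$ with the first equation of \eqref{eq:thin}, we get
\[
\dot E=\varphi(a)\dot a+\big(\dot a-\delta(h_2-\gamma h_1)\big)\dot p
=\big(h_1(a,0)-h_1(a,\delta p)\big)\dot a-\delta(h_2-\gamma h_1)\dot p .
\]
Since $p(0)=p(T)=0$, it follows that
\begin{equation}\label{eq:balance}
\frac{\Pi(A')-\Pi(A)}{\delta}
=-\int_0^T\frac{h_1(a,\delta p)-h_1(a,0)}{\delta}\,\dot a\,dt
-\int_0^T(h_2-\gamma h_1)(a,\delta p)\,\dot p\,dt .
\end{equation}
By uniform convergence and an integration by parts, the second term, including its sign, tends to
\[
\int_{-A}^A\big(\partial_1h_2(a,0)-\gamma\varphi'(a)\big)\,p_A(a)\,da .
\]
The integrand of the first term is bounded uniformly in $\delta$, because $h_1$ is locally Lipschitz. Fix a small $t_0>0$. On $[t_0,T^0-t_0]$ we have $\dot a>0$ for small $\delta$, so we may integrate with respect to $a$. The difference quotient tends to $\partial_2h_1(a,0)p_A(a)$ for almost every $a$, and dominated convergence applies. The rest of $[0,T]$ contributes $O(t_0)$. Letting $\delta\to0$ and then $t_0\to0$ in \eqref{eq:balance} gives
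\begin{equation}\label{eq:melnikov}
\lim_{\delta\to0}\frac{\Pi(A')-\Pi(A)}{\delta}
=\Gamma_\gamma(A):=\int_{-A}^A\big(c(a)-\gamma\varphi'(a)\big)\,p_A(a)\,da .
\end{equation}

\emph{Step 4: conclusion.} By Lemma~\ref{lem:curl}, we can fix $\gamma>0$ with $\Gamma_\gamma(A_0)>0$. Near the origin, $c$ and $\varphi'$ are continuous, with $c(0)=0$ and $\varphi'(0)>0$. Hence $\Gamma_\gamma(A_1)<0$ for some $A_1\in(0,A_0)$. For every sufficiently small $\delta$, \eqref{eq:melnikov} gives $A_0'>A_0$ and $A_1'<A_1$. Lemma~\ref{lem:closing}, with $A_\lambda=(1-\lambda)A_0+\lambda A_1$ and the constant matrix $\m{B}$, proves (i) and (ii).
\end{IEEEproof}

\begin{remark}
Unequal weights can be traded for more agents. On the path with three vertices, Lemma~\ref{lem:closing}(i) lets us keep $w_{13}=1$ and $w_{12}=w$, where $w$ is any sufficiently large integer. Replace agent~2 by $w$ leaves, each with unit weight, matrix $w\m{D}_2$ and scaled state $\m{y}_2(t)$. The equations remain satisfied. Thus, under Assumptions~\ref{as:basic} and~\ref{as:edge}, a function that is not a gradient fails on every sufficiently large unweighted star.
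\end{remark}

\section{Matrix-scaled consensus with a nonlinearity at the nodes}
\label{sec:node}

In this section only Assumption~\ref{as:basic} is used. We prove the following theorem.

\begin{theorem}\label{thm:node}
Let $\mc{G}$ be connected with $n\ge3$, let $d\ge2$, and let $\m{f}$ satisfy Assumption~\ref{as:basic}. Then $\m{f}$ is node-admissible on $\mc{G}$ if and only if
\begin{equation}\label{eq:form}
\m{f}(\m{z})=\rho(\m{z})\,\m{Q}\m{z},\qquad\m{z}\ne\m{0},
\end{equation}
for a scalar function $\rho>0$ and a symmetric positive definite matrix $\m{Q}$. If $d\ge3$, the following hold for every fixed choice of positive weights.
\begin{enumerate}
\item[(i)] If $\m{f}$ is not of the form \eqref{eq:form} for any matrix $\m{Q}$, symmetric or not, then MSC fails for some symmetric scaling matrices.
\item[(ii)] If $\m{f}$ is of the form \eqref{eq:form} with a nonsymmetric $\m{Q}$, then \eqref{eq:node} has a nonconstant periodic solution for some definite scaling matrices.
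\end{enumerate}
\end{theorem}

\subsection{Sufficiency}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:node}]
Let $V=\frac12\m{y}^\top(\m{L}\otimes\m{Q})\m{y}$. Then $\nabla_{\m{y}_i}V=\m{Q}\m{r}_i$, and
\[
\dot V=-\sum_{i:\,\m{r}_i\ne\m{0}}\rho(\m{r}_i)\,(\m{Q}\m{r}_i)^\top\m{D}_i(\m{Q}\m{r}_i).
\]
This is a continuous function of the differences, and it is negative unless all $\m{y}_i$ coincide. We conclude as in Lemma~\ref{lem:gradient}.
\end{IEEEproof}

\begin{remark}\label{rem:finite}
The choice $\m{f}(\m{z})=\|\m{z}\|^{\alpha-1}\m{z}$, $\alpha\in(0,1)$, gives finite-time MSC for all definite scaling matrices. Indeed, take $\m{Q}=\m{I}_d$, and let $\mu>0$ be the smallest eigenvalue of the symmetric parts of the $\m{D}_i$. Then
\[
\dot V\le-\mu\sum_i\|\m{r}_i\|^{1+\alpha}\le-\mu(2\lambda_2V)^{(1+\alpha)/2},
\]
so $V$ vanishes in finite time by the usual comparison argument \cite{Bhat}.
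\end{remark}

\subsection{Drifting formations}
The vectors $\m{r}_i$ always sum to zero, but their images under $\m{f}$ may lie in a common open half-space. The agents can then move together forever without approaching $\mc{C}_S$.

\begin{lemma}\label{lem:drift}
Fix positive weights. Suppose that every solution of \eqref{eq:node} approaches $\mc{C}_S$ for all symmetric definite scaling matrices. Then, for all nonzero $\m{a},\m{b}\in\mb{R}^d$:
\begin{enumerate}
\item[(i)] $\m{f}(\m{a}+\m{b})$ is a nonnegative combination of $\m{f}(\m{a})$ and $\m{f}(\m{b})$, unless these two vectors have opposite directions;
\item[(ii)] $\m{f}(t\m{a})$ is a positive multiple of $\m{f}(\m{a})$ for every $t>0$;
\item[(iii)] if $\m{f}(\m{a}),\m{f}(\m{b})$ are linearly independent, then $\m{f}$ maps $\spn(\m{a},\m{b})$ into $\spn(\m{f}(\m{a}),\m{f}(\m{b}))$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Suppose that (i) fails. By Farkas' lemma, there is $\m{u}$ with $\m{u}^\top\m{f}(\m{a})\ge0$, $\m{u}^\top\m{f}(\m{b})\ge0$ and $\m{u}^\top\m{f}(\m{a}+\m{b})<0$. Adding to $\m{u}$ a small positive multiple of $\m{f}(\m{a})/\|\m{f}(\m{a})\|+\m{f}(\m{b})/\|\m{f}(\m{b})\|$ makes all three inequalities strict. Put
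\[
\m{r}_1=\m{a},\quad\m{r}_2=\m{b},\quad\m{r}_3=-\m{a}-\m{b}-(n-3)\varepsilon\m{u},\quad\m{r}_4=\dots=\m{r}_n=\varepsilon\m{u}.
\]
For small $\varepsilon>0$, all the vectors $\m{g}_i=\m{f}(\m{r}_i)$ satisfy $\m{u}^\top\m{g}_i>0$. The matrices
\begin{equation}\label{eq:driftD}
\m{D}_i=\frac{\m{u}\m{u}^\top}{\m{u}^\top\m{g}_i}+\m{I}_d-\frac{\m{g}_i\m{g}_i^\top}{\|\m{g}_i\|^2}
\end{equation}
are then symmetric positive definite, and $\m{D}_i\m{g}_i=\m{u}$. Since $\sum_i\m{r}_i=\m{0}$, there is $\m{y}^*$ with $(\m{L}\otimes\m{I}_d)\m{y}^*=\m{r}\ne\m{0}$. Thus $\m{y}_i(t)=\m{y}_i^*-t\m{u}$ solves \eqref{eq:net} and keeps a constant nonzero disagreement. This contradiction proves (i).

By induction, (i) gives (ii) for integers $t$, and hence for rational $t$. The general case follows because $\m{f}$ is continuous and vanishes only at the origin. Finally, (iii) follows from (i), (ii) and oddness.
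\end{IEEEproof}

\subsection{State dimension at least three}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:node}(i) and (ii)]
(i) We show that the conclusions of Lemma~\ref{lem:drift} imply \eqref{eq:form} for some matrix $\m{Q}$. By Lemma~\ref{lem:drift}(ii) and oddness, $\m{f}$ induces a map $\bar{\m{f}}$ on the lines through the origin. On the unit sphere, $\m{f}/\|\m{f}\|$ is homotopic to the identity, because $\m{z}^\top\m{f}(\m{z})>0$. Hence $\bar{\m{f}}$ is onto.

Suppose that $\bar{\m{f}}$ is not injective. Then there are independent $\m{a},\m{a}'$ with $\m{f}(\m{a}')\in\mb{R}\m{f}(\m{a})$. Choose $\m{b}=\nu\m{a}+\nu'\m{a}'\ne\m{0}$ orthogonal to $\m{f}(\m{a})$. Since $d\ge3$, we can also choose $\m{c}\ne\m{0}$ orthogonal to $\m{f}(\m{a})$ and $\m{f}(\m{b})$. By Assumption~\ref{as:basic}, the vectors $\m{f}(\m{a}),\m{f}(\m{b}),\m{f}(\m{c})$ are independent, and so are $\m{b},\m{c}$. The set
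\[
I=\{t\in\mb{R}\,|\ \m{f}(\m{c}+t\m{b})\in\mb{R}\m{f}(\m{c})\}
\]
is closed and contains $0$.

To see that $I$ is open, let $t\in I$ and let $\varepsilon$ be small. Put $\m{z}=\m{c}+t\m{b}+\varepsilon\nu\m{a}$ and $\mc{P}=\spn(\m{f}(\m{c}),\m{f}(\m{a}))$. Lemma~\ref{lem:drift}(iii) gives $\m{f}(\m{z})\in\mc{P}$. By continuity, $\m{f}(\m{z})$ is independent of $\m{f}(\m{a}')\in\mc{P}$, so a second application gives
\[
\m{f}(\m{c}+(t+\varepsilon)\m{b})=\m{f}(\m{z}+\varepsilon\nu'\m{a}')\in\mc{P}.
\]
This vector also lies in $\spn(\m{f}(\m{c}),\m{f}(\m{b}))$, which meets $\mc{P}$ in $\mb{R}\m{f}(\m{c})$. Thus $I=\mb{R}$. By Lemma~\ref{lem:drift}(ii), $\m{f}(\m{b}+\m{c}/t)\in\mb{R}\m{f}(\m{c})$ for all $t>0$. Letting $t\to\infty$ contradicts the independence of $\m{f}(\m{b})$ and $\m{f}(\m{c})$.

Therefore $\bar{\m{f}}$ is a bijection. By Lemma~\ref{lem:drift}(iii), it maps coplanar lines to coplanar lines. Lemma~\ref{lem:ftpg} in Appendix~\ref{app:known} gives \eqref{eq:form} with an invertible $\m{Q}$ and a nonvanishing $\rho$. As $\rho$ is continuous on the connected set $\mb{R}^d\setminus\{\m{0}\}$, we may take $\rho>0$.

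(ii) The matrix $\m{Q}$ is positive definite by Assumption~\ref{as:basic}. Choose $\m{U}$ such that $\m{K}=\m{U}^\top\m{Q}\m{U}$ is nonsymmetric, hold agent~2, and take $\mc{O}=\mb{R}^2\setminus\{\m{0}\}$. The planar system is
\[
\dot{\bm{\xi}}=-l_{11}\rho(l_{11}\m{U}\bm{\xi})\,\m{B}\m{K}\bm{\xi}.
\]
The scalar factor is positive and continuous. Hence the solutions are uniquely determined time changes of those in Lemma~\ref{lem:focus}, and Lemma~\ref{lem:closing}(i) applies.
\end{IEEEproof}

Parts (i) and (ii) together prove necessity for $d\ge3$.

\subsection{State dimension two}
In the plane, Lemma~\ref{lem:drift} says only that $\m{f}$ maps rays to rays and respects their cyclic order. A sliding agent supplies the missing constraint.

\begin{IEEEproof}[Proof of necessity in Theorem~\ref{thm:node} for $d=2$]
Let $\m{f}$ be node-admissible. Orthogonal changes of coordinates preserve the problem, so we take $\m{U}=\m{I}_2$ and change coordinates when convenient. Throughout, $\mc{O}=\mb{R}^2\setminus\{\m{0}\}$.

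\emph{Step 1: the direction map.} Let $\m{n}=[\cos\theta,\sin\theta]^\top$, and let $\beta(\theta)\in(-\frac\pi2,\frac\pi2)$ be the angle from $\m{n}$ to $\m{f}(\m{n})$. The function $\beta$ is continuous and $\pi$-periodic. We claim that $\Theta(\theta)=\theta+\beta(\theta)$ is nondecreasing.

Suppose that $\theta_1<\theta_2$ and $\Theta(\theta_1)>\Theta(\theta_2)$. Then $\theta_2<\theta_1+\pi$. Since $\Theta(\theta_1+\pi)=\Theta(\theta_1)+\pi$, there is $\theta_3\in(\theta_2,\theta_1+\pi)$ with $\Theta(\theta_3)=\Theta(\theta_1)$. By Lemma~\ref{lem:drift}(i)--(ii), $\Theta$ is constant on $[\theta_1,\theta_3]$, a contradiction.

\emph{Step 2: the gain of a half-turn.} Consider $\dot{\bm{\zeta}}=\m{M}\m{f}(\bm{\zeta})$, where $\m{M}$ is a matrix with $(\m{J}\m{n})^\top\m{M}\m{f}(\m{n})>0$ for all $\theta$. By Lemma~\ref{lem:drift}(ii), the polar angle of a nonzero solution is strictly increasing, and $d\ln\|\bm{\zeta}\|/d\theta$ depends only on $\theta$. The radius and the time are then found by quadrature, so solutions in $\mc{O}$ are unique. When the angle advances by $\pi$, the state is multiplied by $-e^{\Lambda(\m{M})}$, where
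\[
\Lambda(\m{M})=\int_0^\pi\frac{\m{n}^\top\m{M}\m{f}(\m{n})}{(\m{J}\m{n})^\top\m{M}\m{f}(\m{n})}\,d\theta .
\]
The function $\Lambda$ is smooth near $\m{M}=\m{J}$, where the denominator equals $\m{n}^\top\m{f}(\m{n})>0$. By the quotient rule, the derivative of the integrand at $\m{J}$ in a direction $\m{X}$ is $\m{f}(\m{n})^\top\m{X}\m{f}(\m{n})/(\m{n}^\top\m{f}(\m{n}))^2$. Therefore
\begin{equation}\label{eq:expand}
\Lambda(\m{J}+\m{X})=\Lambda(\m{J})+\tr(\m{X}\m{Q})+O(\|\m{X}\|^2),\qquad
\m{Q}:=\int_0^\pi\frac{\m{f}(\m{n})\m{f}(\m{n})^\top}{(\m{n}^\top\m{f}(\m{n}))^2}\,d\theta .
\end{equation}
The matrix $\m{Q}$ is symmetric, and it is positive definite by Assumption~\ref{as:basic}. We will prove \eqref{eq:form} with this $\m{Q}$.

\emph{Step 3: $\Lambda(\m{J})=0$.} Hold agent~2, use unit weights, and take $\m{B}=\m{R}(\gamma-\frac\pi2)$ with $0\le\gamma<\gamma^*:=\frac\pi2-\max\beta$. The symmetric part of $\m{B}$ is positive semidefinite. Up to a constant time scale, $\bm{\zeta}=l_{11}\bm{\xi}$ obeys the system of Step~2 with $\m{M}=\m{R}(\gamma+\frac\pi2)$, and
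\[
\Lambda(\m{M})=-\int_0^\pi\tan(\beta(\theta)+\gamma)\,d\theta .
\]
If $\theta_0$ maximizes $\beta$, Step~1 gives $\beta(\theta_0+t)+\gamma^*\ge\frac\pi2-t$ for $t>0$. Since $\cot t$ is not integrable at $0$, monotone convergence shows that $\Lambda(\m{M})\to-\infty$ as $\gamma\uparrow\gamma^*$. If $\Lambda(\m{J})>0$, Lemma~\ref{lem:closing}, with $\gamma$ as the parameter, yields a nonconstant periodic solution. This contradicts admissibility. A reflection of the coordinates changes the sign of $\Lambda(\m{J})$, so $\Lambda(\m{J})<0$ is excluded as well.

\emph{Step 4: the sliding agent.} A nondecreasing function has at most countably many level sets with more than one point. Hence, for all but countably many unit vectors $\m{e}$, the function $\m{e}^\top\m{f}$ vanishes exactly on one line $\mb{R}\m{c}$. It is positive on the side of this line that contains $\m{e}$, and negative on the other side. We claim that $\m{e}^\top\m{Q}\m{c}=0$.

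Suppose not. Choose orthonormal coordinates in which $\m{e}=\m{e}_1=[1,0]^\top$, and scale $\m{c}$ to $[\sigma,1]^\top$. Reversing the second axis changes the sign of $\m{e}^\top\m{Q}\m{c}=\sigma Q_{11}+Q_{12}$, so we may assume that this number is positive. Let
\[
s^*(\bm{\xi})=\frac{w_{12}}{l_{22}}(a-\sigma b),\qquad
\m{N}=\begin{bmatrix}1&-\sigma\\0&0\end{bmatrix},\qquad
\eta=\frac{w_{12}^2}{l_{11}l_{22}} .
\]
At $\bm{\iota}(\bm{\xi},s^*+v)$ we have $\m{r}_2=l_{22}v\m{e}-w_{12}b\,\m{c}$. Hence \eqref{eq:slide} holds, and agent~2 slides. At $v=0$ we have $\m{r}_1=l_{11}(\m{I}_2-\eta\m{N})\bm{\xi}$. We can make $\eta>0$ arbitrarily small by taking $w_{13}$ large and all other weights equal to one.

Take again $\m{B}=\m{R}(\gamma-\frac\pi2)$. Up to a constant time scale, $\bm{\zeta}=\m{r}_1$ obeys the system of Step~2 with
\[
\m{M}=(\m{I}_2-\eta\m{N})\,\m{R}(\gamma+\tfrac\pi2)=\m{J}+\eta\,\m{e}\m{c}^\top-\gamma\m{I}_2+O(\eta^2+\gamma^2),
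\]
where we used $\m{N}\m{J}=-\m{e}\m{c}^\top$. Since $\bm{\xi}$ is an invertible linear function of $\bm{\zeta}$, it has a half-turn from $1$ to $e^{\Lambda(\m{M})}$. By \eqref{eq:expand} and Step~3,
\[
\Lambda(\m{M})=\eta\,\m{e}^\top\m{Q}\m{c}-\gamma\tr\m{Q}+O(\eta^2+\gamma^2).
\]
Fix a small $\gamma_1>0$, and then a sufficiently small $\eta$. Then $\Lambda(\m{M})$ is positive at $\gamma=0$ and negative at $\gamma=\gamma_1$. Lemma~\ref{lem:closing} gives a nonconstant periodic solution. This contradiction proves the claim.

Thus $\m{f}(\m{c})$ and $\m{Q}\m{c}$ are both orthogonal to $\m{e}$, and so they are parallel. Moreover, $\mb{R}\m{c}=\mb{R}\m{Q}^{-1}\m{J}\m{e}$, so these lines are dense in the plane. By continuity, $\m{f}(\m{z})$ is parallel to $\m{Q}\m{z}$ for every $\m{z}\ne\m{0}$. The factor is positive by Assumption~\ref{as:basic}.
\end{IEEEproof}

\begin{remark}
Under Assumptions~\ref{as:basic} and~\ref{as:edge}, $\m{f}$ is admissible in both places if and only if $\m{f}(\m{z})=\chi(\m{z}^\top\m{Q}\m{z})\m{Q}\m{z}$, with $\chi>0$ and $\m{Q}$ symmetric positive definite. Indeed, a potential whose gradient is parallel to $\m{Q}\m{z}$ is constant on each level set of $\m{z}^\top\m{Q}\m{z}$.
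\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Input saturation}
Consider the direction-preserving saturation $\m{f}(\m{z})=\m{z}/\max\{1,\|\m{z}\|_\infty\}$. It is node-admissible by Theorem~\ref{thm:node}. It satisfies Assumption~\ref{as:edge} with $\m{f}'(\m{0})=\m{I}_d$, but it is not a gradient. In the plane of the first two coordinates, its curl is $-z_2/z_1^2$ on the set $z_1>\max\{1,|z_2|\}$. In that plane, take $\m{e}_1=[2,-1]^\top/\sqrt5$ and $\m{e}_2=[1,2]^\top/\sqrt5$. The factor in \eqref{eq:melnikov} is then
\[
c(a)-\gamma\varphi'(a)=
\begin{cases}
-\gamma,&|a|<\sqrt5/2,\\
\sqrt5/(4|a|),&|a|>\sqrt5/2 .
\end{cases}
\]
Thus small oscillations lose energy, while an oscillation that saturates gains energy once $\gamma$ is small enough. The periodic solution of Theorem~\ref{thm:edge}(ii) lies in between.

A componentwise function $\m{f}(\m{z})=[\phi(z_1),\ldots,\phi(z_d)]^\top$ behaves in the opposite way. It is always a gradient, but it has the form \eqref{eq:form}, with any matrix $\m{Q}$, only if it is linear. Indeed, evaluating \eqref{eq:form} on the axes and at $\m{1}_d$ shows that $\m{Q}$ is scalar, and evaluating it at $[t,1,\ldots,1]^\top$ gives $\phi(t)=t\phi(1)$. Table~\ref{tab} lists some consequences.

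\begin{table}[ht]
\centering
\caption{Admissibility on a connected graph with $n\ge3$, for $d\ge2$}
\label{tab}
\begin{tabular}{l|c|c}
\hline
$\m{f}(\m{z})$ & On the edges & At the nodes\\
\hline
Componentwise saturation, $\tanh$, or $\sig^\alpha$ & yes & no\\
$\m{z}/\max\{1,\|\m{z}\|_\infty\}$ & no & yes\\
$\m{z}/\max\{1,\|\m{z}\|\}$ or $\|\m{z}\|^{\alpha-1}\m{z}$ & yes & yes\\
$\m{K}\m{z}$, with $\m{K}$ positive definite and nonsymmetric & no & no\\
\hline
\end{tabular}
\end{table}

\subsection{The componentwise finite-time algorithm}
Consider \eqref{eq:node} with $\m{f}=\sig^\alpha$, $\alpha\in(0,1)$, on the triangle with unit weights. Let $d=3$, and let $\m{e}_1,\m{e}_2,\m{e}_3$ be the standard basis. If $\m{y}_i=\m{e}_i$, then $\m{r}_i=3\m{e}_i-\m{1}_3$, and
\[
\m{g}_i=\sig^\alpha(\m{r}_i)=(1+2^\alpha)\m{e}_i-\m{1}_3 .
\]
With $\m{u}=-\m{1}_3$ we have $\m{u}^\top\m{g}_i=2-2^\alpha>0$. Let $\m{S}_i$ be the symmetric positive definite matrix \eqref{eq:driftD}. Then
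\[
\m{x}_i(t)=\m{S}_i^{-1}(\m{e}_i+t\m{1}_3),\qquad i=1,2,3,
\]
is an exact solution. It is unbounded and never approaches $\mc{C}_S$, contrary to the assertion for symmetric scaling matrices in \cite[Rem.~IV.3]{Trinh23}. By Theorem~\ref{thm:node}(i), a failure with symmetric scaling matrices occurs on every connected weighted graph with $n\ge3$ whenever $d\ge3$. The modified law in \cite{Trinh23}, which multiplies the input by $|\m{S}_i|^{-1}$, is not affected. Remark~\ref{rem:finite} gives an alternative that needs no matrix inversion.

\subsection{Two agents}
For $n=2$, both algorithms reduce to $\dot{\m{z}}=-w_{12}(\m{D}_1+\m{D}_2)\m{f}(\m{z})$, where $\m{z}=\m{y}_1-\m{y}_2$ for \eqref{eq:edge} and $\m{z}=\m{r}_1$ for \eqref{eq:node}. If $\m{f}=\rho\nabla\Psi$, with $\rho>0$ and $\Psi$ positive definite and radially unbounded, then $\Psi$ is a strict Lyapunov function. Both saturations above are therefore admissible in both places. Hence the condition $n\ge3$ cannot be removed from either theorem.

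\section{Conclusions}
\label{sec:concl}
We have characterized the odd nonlinearities with $\m{z}^\top\m{f}(\m{z})>0$ that preserve matrix-scaled consensus for all weights and definite scaling matrices, on any connected graph with at least three vertices. On the edges, under Assumption~\ref{as:edge}, they are the gradients. At the nodes, assuming only continuity, they are the symmetric positive definite linear maps multiplied by a positive state-dependent gain.

We do not claim that the periodic solutions found here are attracting. Theorem~\ref{thm:edge} and the planar case of Theorem~\ref{thm:node} use the freedom to choose the weights, and we do not know whether they hold for arbitrary prescribed weights. Two further cases remain open: edge nonlinearities that are degenerate or nonsmooth at the origin, and the componentwise finite-time algorithm with symmetric scaling matrices for $d=2$.

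\appendices
\section{Classical results}
\label{app:known}

\begin{lemma}[{\cite[Ch.~II, Thm.~3.2]{Hartman}}]\label{lem:kamke}
Let continuous vector fields $\m{X}_k$ on an open set converge locally uniformly to $\m{X}$. Let $\m{z}_k(\cdot)$ be maximal solutions of $\dot{\m{z}}=\m{X}_k(\m{z})$ whose initial values converge to a point $\m{z}_0$ of that set. Then there are a maximal solution of $\dot{\m{z}}=\m{X}(\m{z})$, $\m{z}(0)=\m{z}_0$, and a subsequence of the $\m{z}_k$ with the following property. On each compact subinterval of the domain of that solution, the subsequence is eventually defined and converges to it uniformly.
\end{lemma}

\begin{lemma}[Poincar\'e--Miranda theorem \cite{Kulpa}]\label{lem:miranda}
Let $\bm{\Delta}$ be a continuous map from a closed box in $\mb{R}^N$ to $\mb{R}^N$. Suppose that, for each $k$, the component $\Delta_k$ is positive on one of the two faces orthogonal to the $k$-th axis and negative on the other. Then $\bm{\Delta}$ has a zero.
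\end{lemma}

\begin{lemma}[{Fundamental theorem of real projective geometry \cite[Thm.~2.26]{Artin}}]\label{lem:ftpg}
Let $d\ge3$. A bijection of the set of lines through the origin of $\mb{R}^d$ that maps any three coplanar lines to coplanar lines is induced by an invertible matrix.
\end{lemma}

\section{Proof of Lemma~\ref{lem:closing}}
\label{app:closing}
We construct a solution with $\m{y}(T)=-\m{y}(0)\ne\m{0}$. Since \eqref{eq:net} is odd, the rule $\m{y}(t+T)=-\m{y}(t)$ extends it to a nonconstant periodic solution.

\emph{Step 1: the planar system.} By Lemma~\ref{lem:kamke} and uniqueness, the half-turns $\bm{\xi}^\lambda$ depend continuously on $\lambda$. Choose a small $\tau_0\in(0,\min_\lambda T_\lambda)$. Then each $\bm{\xi}^\lambda$ exists on $[0,T_\lambda+\tau_0]$ and stays in the interior of a fixed compact set $\mc{K}\subset\mc{O}$. Moreover, for $|\tau|\le\tau_0$, the vector $\bm{\xi}^\lambda(T_\lambda+\tau)+\bm{\xi}^\lambda(0)$ has the following properties.
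\begin{enumerate}
\item[(S1)] Its first entry is positive for $\lambda=0$ and negative for $\lambda=1$.
\item[(S2)] Its second entry has one strict sign for $\tau=\tau_0$ and the opposite sign for $\tau=-\tau_0$, independently of $\lambda$.
\end{enumerate}

\emph{Step 2: a degenerate network.} Use the weights $w_{ij}^0$ and the matrices
\[
\m{D}_1^0=\m{U}\m{B}_\lambda\m{U}^\top,\qquad\m{D}_2^0=\kappa\,\m{e}_1\m{e}_1^\top,\qquad\m{D}_3^0=\dots=\m{D}_n^0=\m{0}.
\]
Describe $\m{y}$ by $\bm{\xi}=\m{U}^\top\m{y}_1$, by $v=\m{e}_1^\top\m{y}_2-s^*(\bm{\xi})$, and by the vector $\m{q}\in\mb{R}^{dn-3}$ of its coordinates orthogonal to the range of $\bm{\iota}$. This change of variables is odd, and $\m{q}$ is constant in the degenerate network. We always start from $\bm{\xi}(0)=[-A_\lambda,0]^\top$, and in this step we take $\m{q}=\m{0}$.

If agent~2 is held, set $\kappa=0$ and count $v$ among the entries of $\m{q}$. Then $\bm{\xi}=\bm{\xi}^\lambda$.

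If agent~2 slides, let $|v(0)|\le v_0\le\bar v$. As long as $\bm{\xi}\in\mc{K}$ and $|v|\le\bar v$, we have
\[
\dot v=-\kappa\,\m{e}_1^\top\m{F}_2+O(1),
\]
with a bound independent of $\kappa$ and $\lambda$. By \eqref{eq:slide} and compactness, we can choose $\kappa=\kappa(v_0)$ such that $|v|$ decreases at a rate of at least $v_0/\min_\lambda(T_\lambda-\tau_0)$ whenever $v_0/2\le|v|\le v_0$. Hence, while $\bm{\xi}\in\mc{K}$, we have $|v|\le v_0$, and $|v|\le v_0/2$ from the time $T_\lambda-\tau_0$ on.

In particular, $\bm{\xi}$ satisfies \eqref{eq:planar} up to an error that tends to zero uniformly as $v_0\to0$. By the Arzel\`a--Ascoli theorem and uniqueness, $\bm{\xi}-\bm{\xi}^\lambda\to0$ uniformly in $t$, in $\lambda$ and in the choice of solution. Fix $v_0>0$ so small that $\bm{\xi}$ remains in the interior of $\mc{K}$ and satisfies (S1) and (S2), and fix the corresponding $\kappa$. We also obtain:
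\begin{enumerate}
\item[(S3)] $v(T_\lambda+\tau)+v(0)$ has the strict sign of $v(0)$ when $v(0)=\pm v_0$.
\end{enumerate}

\emph{Step 3: perturbation.} The parameters and initial values range over a compact set, and the strict inequalities (S1)--(S3) hold for all corresponding solutions. By Lemma~\ref{lem:kamke}, there is $q_0>0$ such that they still hold, and the solutions still exist up to the time $T_\lambda+\tau_0$, when $\|\m{q}(0)\|_\infty\le q_0$. Otherwise, a sequence of counterexamples would have a limit that violates them with $\m{q}=\m{0}$.

Consider the box of points $(\lambda,\tau,v(0),\m{q}(0))$ with $\lambda\in[0,1]$, $|\tau|\le\tau_0$, $|v(0)|\le v_0$ and $\|\m{q}(0)\|_\infty\le q_0$. For a corresponding solution, put
\[
\bm{\Delta}=(\bm{\xi},v,\m{q})(T_\lambda+\tau)+(\bm{\xi},v,\m{q})(0).
\]
When agent~2 is held, the separate variable $v$ and condition (S3) are omitted. The last block of $\bm{\Delta}$ equals $2\m{q}(0)$. Together with (S1)--(S3), this gives the sign conditions of Lemma~\ref{lem:miranda} on every face of the box, for every solution.

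The same compactness argument shows that these conditions persist under all sufficiently small uniform perturbations of the vector field on a compact neighborhood of the solutions. The perturbed solutions remain in that neighborhood. In particular, the conditions hold for the positive definite matrices $\m{D}_i=\m{D}_i^0+\varepsilon\m{I}_d$ with a small $\varepsilon>0$, and for all positive weights sufficiently close to $w^0_{ij}$. Fix such a choice.

\emph{Step 4: closing the orbit.} Approximate the $\m{F}_i$ locally uniformly by smooth functions. For each sufficiently good approximation, the sign conditions hold and $\bm{\Delta}$ is a continuous map on the box. By Lemma~\ref{lem:miranda}, it has a zero. By the Arzel\`a--Ascoli theorem, a subsequence of these zeros and of the associated solutions converges. The limit solves \eqref{eq:net}, for some $\lambda$, with $\bm{\Delta}=\m{0}$. Thus $\m{y}(T)=-\m{y}(0)$ for $T=T_\lambda+\tau>0$, and $\m{y}(0)\ne\m{0}$ because $A_\lambda>0$.

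If all $w_{ij}^0$ are positive, they need not be perturbed, which proves (i). If $\m{B}_\lambda$ is constant, the $\m{D}_i^0$ do not depend on $\lambda$. Steps~3 and~4 then apply to all positive definite matrices near $\m{D}_i^0$ and all positive weights near $w_{ij}^0$, which proves (ii). \hfill$\blacksquare$

\end{document}
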